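# What Does Flow Matching Cost TD Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A flow-matching critic computes a Q-value by integrating a velocity field for $K$ Euler steps. Agrawalla, Nauman and Kumar attribute part of its success to *test-time recovery*, in which later steps damp earlier errors. We ask how far recovery can be strengthened into a guarantee on values. We study tabular policy evaluation with `floq`, assuming that the loss is minimized exactly and that values are averaged exactly over the uniform initial noise. For rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge2$, we determine the worst-case value error up to a factor $O(\log K)$, for every $K\ge2$ and every noise width $w$. The upper bound uses a mild convention on inputs that the loss does not supervise. For $1\le w\le H$, the error is $\Omega(\min\{H,H^{7/4}/K\})$, and $w=H^{3/4}$ attains this up to the logarithm. For these widths the error is thus a constant fraction of the value range whenever $2\le K\le H^{3/4}$, although $K=1$ is exact. The hard instances have the best possible recovery factor, $1/K$, for small perturbations from almost every initial noise. For $K\ge3$ and $\gamma\ge0.9$, we also give a two-state problem, with suitably scaled rewards, on which hard target updates oscillate forever.

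## 1 Introduction

The `floq` critic [2] transports uniform noise to a scalar TD target. It is trained with expected-value backups, and the average of its outputs is used as the Q-value. Agrawalla, Nauman and Kumar [1] proposed test-time recovery as one reason that it works. They proved that if the velocity field satisfies a $c$-conic contraction condition, with $0<c<1$ and some regularity, then small velocity errors move the output by only $O(K^{-c})$ times their size.

That theorem compares a perturbed trajectory with an unperturbed one. If the target is deterministic and the fit is exact, the unperturbed trajectory ends at the right value. But the target $r+\gamma Q(s',a')$ is usually random, because it depends on the next state and the next action.

***How accurate is the value that the critic recovers to?*** We answer this with approximation, optimization and sampling error all removed. Each input of the velocity field determines a *window* of targets that could have produced it, and an Euler step shrinks the window around its conditional mean. For noise of width $w$, the first and last finite windows have lengths
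$$\Lambda=w(K-1),\qquad L=\frac{w}{K-1}.$$
Each length gives rise to a bias. A skewed target narrower than $L$ can have a bias that *grows* linearly in $K$. A rare outcome can be almost erased, at a probability threshold set by $\Lambda$. The second effect is caused by recovery: the outcome changes only the earlier velocities, and the later steps undo the change.

**Our main result** is that, for this idealized critic with $K\ge2$, $H\ge2$ and rewards in $[0,1]$, the worst-case policy evaluation error is
$$H\cdot\min\Big\{1,\ \Lambda,\ \frac HL,\ L+\frac{H^{3/2}}{\Lambda}\Big\},$$
up to constants and one factor of $\log K$. The lower bound holds for every exact minimizer of the loss, and needs no randomness beyond that of the policy. The upper bound uses the convention of Section 3 on unsupervised inputs. We also show that the exact backup need not be a contraction.

## 2 Related Work

**Theory of flow-matching critics.** The closest work is [1]. Our fields are piecewise affine and fall outside its smoothness assumption, so we do not contradict its recovery theorem. We bound what can be concluded about values. Xu et al. [4] prove that a population flow backup contracts at the Bellman rate when the ODE is solved exactly. In [5], the effect of a given integration error on one training target is bounded under a Lipschitz assumption. Groom et al. [6] obtain Wasserstein guarantees by sorting the coupling, and observe that the independent coupling is inaccurate with few steps. To our knowledge, no earlier work determines the value error of the finite-step backup or shows that it can oscillate in the tabular case.

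**Discretization of flows.** Euler error for a fixed target has been studied in terms of straightness [7] and for non-Gaussian sources [8]. Zhou [9] shows that small score errors can destabilize Euler samplers. Our fields have no estimation error, and our rate depends on how bias accumulates through bootstrapping.

**Biased backups and borrowed ideas.** Quantile TD also gives biased means, in part by neglecting tails [10, 11], but its projected operator is a contraction. Our window recursion is a damped form of flat-kernel mean shift [12] with a shrinking bandwidth. Our upper bound uses the total-variance idea of Azar et al. [13]. That the velocity at time zero reveals the target mean is known [3, 4].

## 3 Preliminaries, Notation, and Setup

Consider a finite MDP with a fixed policy $\pi$, discount $\gamma\in[1/2,1)$, and rewards taking finitely many values in $[0,1]$. Write $x$ for a state-action pair and $x'$ for its successor. Given a table $Q$ with entries in $[0,H]$, the target $y=r+\gamma Q(x')$ at $x$ has a finitely supported law $\mu$. We write $m$ and $\sigma^2$ for its mean and variance, $J$ for the smallest interval containing its support, and $R$ for the length of $J$. All laws below are finitely supported.

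**The exactly fitted field.** Let $z\sim\mathrm{Unif}[l,u]$ be independent of $y$, and put $w=u-l$. At time $t$, the loss of [2] is
$$\mathbb E\big[\big(v((1-t)z+ty,\,t)-(y-z)\big)^2\big].$$
We minimize it separately at every $x$ and $t<1$. The targets compatible with an input $(\zeta,t)$ form the *window*
$$I(\zeta,t)=\Big[\frac{\zeta-(1-t)u}{t},\ \frac{\zeta-(1-t)l}{t}\Big],\qquad I(\zeta,0)=\mathbb R.$$
All compatible targets have the same likelihood, so the minimizer is
$$v(\zeta,t)=\frac{D(I(\zeta,t))-\zeta}{1-t},\qquad D(I)=\mathbb E[y\mid y\in I].\tag{1}$$

**Unsupervised inputs.** The loss does not constrain $D(I)$ when $\mu(I)=0$. If such a window meets $J$, we allow any measurable choice $D(I)\in I$. If it misses $J$, we take the nearest endpoint of $J$. In our hard instances the relevant trajectories never reach such inputs, so the lower bounds do not depend on this convention.

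**The backup.** Put $t_k=k/K$ and $U=(z-l)/w$. Start from $\psi^0=z$ and iterate $\psi^{k+1}=\psi^k+v(\psi^k,t_k)/K$. The output, value and bias are
$$\psi(U)=\psi^K,\qquad \Phi(\mu)=\int_0^1\psi(U)\,dU,\qquad b(\mu)=\Phi(\mu)-m.$$
In practice, `floq` estimates $\Phi$ by a sample average. Let $(TQ)(x)$ be $\Phi$ of the target law at $x$. For a fixed target-update rate $\tau\in(0,1]$, set
$$Q_{n+1}=(1-\tau)Q_n+\tau\,TQ_n.$$
If $K=1$, then $\psi=m$ and $T$ is the usual Bellman operator. From now on $K\ge2$.

***Our goal.*** We want to determine
$$\mathcal E(H,K,w)=\sup\ \limsup_{n\to\infty}\|Q_n-Q^\pi\|_\infty,$$
where the supremum is over MDPs, policies, and initial tables with entries in $[0,H]$.

## 4 How Much Recovery Does an Exact Fit Provide?

Let $I_k=I(\psi^k,t_k)$ and $D_k=D(I_k)$, so that $D_0=m$. For $1\le k\le K-1$, write $I_k=[\ell_k,\ell_k+\lambda_k]$, where $\lambda_k=w(K-k)/k$. Thus $\lambda_1=\Lambda$ and $\lambda_{K-1}=L$.

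**Lemma 4.1 (Integration shrinks windows).** *For $1\le k\le K-2$, let $\rho_k=\lambda_{k+1}/\lambda_k\in[1/4,1)$. Then*
$$\ell_1=m-(1-U)\Lambda,\qquad \ell_{k+1}=\rho_k\ell_k+(1-\rho_k)D_k,\qquad \psi(U)=D_{K-1}.$$
*For $U\in[0,1]$, the windows are nested, $D_k\in I_{k+1}\cap J$ for $k\le K-2$, and $\psi(U)\in I_{K-1}\cap J$.*

Call $\mu$ *regular* if every window reached from $U\in[0,1]$ has positive mass. Call it *dense* if consecutive atoms are at most $L$ apart. Dense laws are regular. By Lemma 4.1, $\Phi$ commutes with translations and reflections of regular laws. In particular, a symmetric regular law has no bias.

Following [1, Definition 5.1], let $\tilde\psi^K$ be the output when $\xi_k$ is added to the $k$-th velocity. A recovery factor is a number $\beta_K$ with $|\tilde\psi^K-\psi^K|\le\beta_K\max_k|\xi_k|$. Perturbing only the last step shows that no field has $\beta_K<1/K$.

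**Proposition 4.2 (Recovery of the exact field).**

*(a) If $\mu$ is regular, then for all but finitely many $U\in[0,1]$ there is $\bar\xi(U)>0$ such that $\max_k|\xi_k|\le\bar\xi(U)$ implies $\tilde\psi^K-\psi^K=\xi_{K-1}/K$.*

*(b) If $\mu$ is dense, then for perturbations of any size,*
$$\psi(U-\delta)\le\tilde\psi^K-\frac{\xi_{K-1}}K\le\psi(U+\delta)\quad\text{whenever}\quad\delta\ge\sum_{k=0}^{K-2}\frac{|\xi_k|}{w(K-k-1)}.$$
*Moreover, $\int_0^1|\psi(U\pm\delta)-\psi(U)|\,dU\le\delta R$ for every constant $\delta\ge0$.*

Part (a) gives the optimal factor locally. When $R\le L$, part (b) gives $\mathbb E|\tilde\psi^K-\psi^K|\le(5+4\ln K)\bar\xi/K$ for perturbations bounded by any $\bar\xi$.

At each time, (1) also gives $\partial_\zeta v=-1/(1-t)$ at all but finitely many supervised inputs. So the conic inequality holds with $c=1$ with probability one, in the sense of the relaxation proposed in [1, Appendix D.5].

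## 5 Integration Biases the Expected-Value Backup

### 5.1 More Steps Can Mean More Bias

**Proposition 5.1 (Skewed targets).** *If $\mu$ is uniform on $\{-s,0,4s\}$ and $0<5s\le L$, then*
$$b(\mu)\le-\frac{s^2}{2L}=-\frac{(K-1)s^2}{2w}.$$

Fix $s$ and $w$, and increase $K$ up to $1+w/(5s)$. Over this range the local recovery factor falls like $1/K$, while the bias grows like $K$.

### 5.2 Recovery Erases Rare Outcomes

**Proposition 5.2 (Rare outcomes).** *Let $Y>2L$ and $M=\min\{\Lambda,Y/8\}$. Suppose that*
$$0<\epsilon\le\frac M{24},\qquad 0<pY\le\frac{\epsilon M}{4\Lambda}.$$
*Let $\nu_0$ be a dense symmetric law on $[-\epsilon,\epsilon]$ with mass at least $1/3$ at each endpoint. Then $\nu=(1-p)\nu_0+p\delta_Y$ is regular, has mean $pY$, and satisfies*
$$\Phi(\nu)\le\frac{12\epsilon}{M}\,pY\le\frac{pY}2.$$

The proof treats the atom at $Y$ as a perturbation of the field of $\nu_0$, and then applies Proposition 4.2(b).

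### 5.3 An Upper Bound for One Backup

**Proposition 5.3.** *Every finitely supported law satisfies*
$$|b(\mu)|\le\min\Big\{\Lambda,\ \ \frac{\sigma^2}{L},\ \ 85L\ln K+\frac{36R\sigma}{\Lambda}\Big\}.$$

> **Takeaway.** The integration damps a change in the early velocities whether it comes from an error or from a real outcome.

## 6 Bootstrapping Turns the Bias into Value Error

### 6.1 The Worst-Case Error

**Theorem 6.1 (Value error of the exactly fitted critic).** *There are universal constants $c_0,C_0>0$ such that, in the setting of Section 3, for all $H\ge2$, $K\ge2$, $w>0$ and $\tau\in(0,1]$,*
$$c_0\min\Big\{1,\Lambda,\frac HL,L+\frac{H^{3/2}}\Lambda\Big\}\ \le\ \frac{\mathcal E(H,K,w)}{H}\ \le\ C_0\min\Big\{1,\Lambda,\frac HL,L\ln K+\frac{H^{3/2}}\Lambda\Big\}.$$
*The lower bound is attained at the unique fixed point of $T$, in an MDP with deterministic transitions and rewards. At that fixed point, Proposition 4.2(a) applies to every state-action pair.*

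**Theorem interpretation.** The error is small when $\Lambda\ll1$ or $L\gg H$, because integration then barely changes the one-step prediction $m$. The recipe in [2] instead chooses a wide noise interval inside the value range. For $1\le w\le H$, both $\Lambda$ and $H/L$ are at least one, and
$$L+\frac{H^{3/2}}{\Lambda}=\frac{w+H^{3/2}/w}{K-1}.$$
The first term comes from skewed targets. For the second, a trajectory can sustain a target standard deviation of order $\sqrt H$ for $H$ steps. Against that background, an outcome of size about $H$ is missed when its probability is below about $\sqrt H/\Lambda$. Wide noise worsens the first term and narrow noise worsens the second. Balancing them gives the following.

**Corollary 6.2.** *In the same setting, every $w\in[1,H]$ gives $\mathcal E\ge c_0\min\{H,H^{7/4}/K\}$. The choice $w=H^{3/4}$ gives $\mathcal E=O(H^{7/4}\ln K/K)$. The choice $w=H$ gives $\mathcal E\ge c_0H$ for all $2\le K\le H$.*

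### 6.2 The Iteration Need Not Converge

**Theorem 6.3 (Oscillation on two states).** *Let $K\ge3$, $0.9\le\gamma<1$ and $w>0$. There is a two-state Markov reward process, with rewards in $[0,L]$ and equal true values, that has the following property. If*
$$\frac L{500}\le\gamma\,|Q(1)-Q(2)|\le\frac L{40},$$
*then $TQ$ satisfies the same inequalities, and the difference changes sign. Hence, for $\tau=1$, the iteration fails to converge from an open set of tables.*

*In a second such process, the inequalities and the sign are preserved for every $\tau\in(0,1]$. Two states of equal value then stay apart forever.*

When $w\le K-1$, these rewards lie in $[0,1]$.

> **Takeaway.** An exact fit and optimal local recovery imply neither accurate values nor convergence.

## 7 Discussion and Perspectives on Future Work

For exact fits to regular targets, the recovery rate of [1] improves locally to $1/K$, and no field does better. Even this rate gives no nontrivial worst-case value guarantee for $1\le w\le H$ and $K\ge2$ until $K$ is of order $H^{3/4}$.

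The noise experiment of [1] does not probe this effect. It adds independent centered noise to the velocity targets, which leaves the population minimizer unchanged. In our idealized model the bias can be avoided by reading the value as $z+v(z,0)$ [3, 4]. That readout has recovery factor one.

**Limitations and future work.** Our bounds are worst-case, the hard MDPs are large, and the constants are not optimized. They make no prediction about benchmark performance. We do not treat finite sample averages in the target, Gaussian noise, nonuniform time grids, or the smoothing induced by a neural network. We leave open whether the factor $\ln K$ is necessary, and whether oscillation can persist for small $\tau$.

# Appendices

## A Windows and Recovery (Section 4)

**Proof of Lemma 4.1.** By (1),
$$\psi^{k+1}=\frac{(K-k-1)\psi^k+D_k}{K-k}.$$
Taking $k=K-1$ gives $\psi=D_{K-1}$. Substituting $\psi^j=t_j\ell_j+(1-t_j)u$, valid for $1\le j\le K-1$, gives the formula for $\ell_1$ and the recursion, with
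$$\rho_k=\frac{k}{k+1}\cdot\frac{K-k-1}{K-k}\ge\frac14.$$
Thus $I_{k+1}$ is $I_k$ scaled by $\rho_k$ about $D_k$.

For $U\in[0,1]$, the window $I_1$ contains $m\in J$. If $I_k$ meets $J$, then it either has positive mass or lies inside $J$, because the endpoints of $J$ are atoms. In both cases $D_k\in I_k\cap J$. For $k\le K-2$ this gives $D_k\in I_{k+1}\subset I_k$, and induction finishes the proof. ∎

**Proof of Proposition 4.2.** (a) On windows of positive mass, $D$ depends only on which atoms are inside. By induction, $\ell_k(U)$ is piecewise affine with finitely many pieces, each of slope $\lambda_k>0$. So only finitely many $U$ put the edge of some window on an atom. For any other $U$, small perturbations leave the atoms in each window unchanged. Then $\tilde\psi^K=D_{K-1}+\xi_{K-1}/K$.

(b) The recursion of Lemma 4.1 holds for all real $U$. For dense $\mu$, the function $\ell\mapsto D([\ell,\ell+\lambda_k])$ is nondecreasing, since sliding a window to the right removes its lowest atoms and adds higher ones. Hence each map $\ell_k\mapsto\ell_{k+1}$ is increasing, with difference quotients at least $\rho_k$. It follows that
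$$\ell_k(U+\delta)\ge\ell_k(U)+\delta\lambda_k\qquad(\delta\ge0).$$

The perturbation $\xi_k$ moves the next window by $\xi_k/(k+1)$. By the last inequality, this move is dominated by a change in $U$ of size
$$\frac{|\xi_k|}{(k+1)\lambda_{k+1}}=\frac{|\xi_k|}{w(K-k-1)}.$$
Induction gives $\ell_{K-1}(U-\delta)\le\tilde\ell_{K-1}\le\ell_{K-1}(U+\delta)$, and applying $D$ proves the first claim.

Finally, $\psi$ is nondecreasing with values in $J$, so
$$\int_0^1\big(\psi(U+\delta)-\psi(U)\big)\,dU=\int_1^{1+\delta}\psi-\int_0^\delta\psi\le\delta R.$$
The same argument applies to $-\delta$. ∎

## B The Bias of One Backup (Section 5)

Throughout, $U\in[0,1]$ and $\phi(\theta)=\mathbb E(y-\theta)_+$. Reflecting $\mu$, together with the choices on empty windows, and replacing $U$ by $1-U$ reflects all windows. So each statement about left edges has a mirror image for right edges.

### B.1 How Fast a Window Can Enter a Tail

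Let $y_1<\dots<y_n$ be the atoms. Put $\bar D(\theta)=\mathbb E[y\mid y\ge\theta]$ and $g_j=\bar D(y_{j+1})-\bar D(y_j)>0$.

**Lemma B.1.** *For $1\le k\le K-1$,*
$$\phi(\ell_k)\ge\lambda_k\max\{1-U,\ \phi(m)/\Lambda\}.\tag{2}$$
*Consequently $\Pr(\ell_{K-1}>\theta)\le\phi(\theta)/L$ for all $\theta$, and*
$$\mathbb E(\psi-m)_+\le\sum_{j<n}g_j\Pr(\ell_{K-1}>y_j)\le\frac1L\sum_{j<n}g_j\phi(y_j)=\frac{\sigma^2}L.\tag{3}$$
*If $R\le L$, the first inequality in (3) is an equality.*

*Proof.* We have $\phi(\ell_1)\ge\phi(m)$ because $\ell_1\le m$. Also $\phi(\ell_1)\ge m-\ell_1=(1-U)\Lambda$. Whether or not $I_k$ has mass,
$$D_k\le\bar D(\ell_k)=\ell_k+\frac{\phi(\ell_k)}{\mu[\ell_k,\infty)}.$$
Therefore
$$\phi(\ell_{k+1})\ge\phi(\ell_k)-\mu[\ell_k,\infty)\,(1-\rho_k)(D_k-\ell_k)\ge\rho_k\phi(\ell_k),$$
which proves (2). If $\ell_{K-1}>\theta$, then (2) gives $(1-U)L\le\phi(\theta)$. This proves the probability bound.

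Next,
$$(\psi-m)_+\le\bar D(\ell_{K-1})-m=\sum_{j<n}g_j\mathbf 1\{\ell_{K-1}>y_j\}.$$
If $R\le L$, a window with left edge above $y_1$ contains every atom above that edge, so equality holds. Finally, $\phi(y_j)=\int_{y_j}^\infty\mu[\theta,\infty)\,d\theta$, and hence
$$\sum_{j<n}g_j\phi(y_j)=\int_J(\bar D(\theta)-m)\,\mu[\theta,\infty)\,d\theta=\int_J\mathbb E\big[(y-m)\mathbf 1\{y\ge\theta\}\big]\,d\theta=\sigma^2.\qquad∎$$

### B.2 Three Atoms

Put $\rho=\frac{K-2}{2(K-1)}$. For $K\ge3$ this equals $L/\lambda_{K-2}$ and lies in $[1/4,1/2)$.

**Lemma B.2.** *Let $\mu$ have atoms $-a<0<h$ with masses $p_-,p_0,p_+$, and suppose $a+h\le L$. Let $d=\mathbb E[y\mid y\ge0]$. Then*
$$L\,b(\mu)=\eta-(h-d)\Delta,\qquad 0\le\eta\le\frac{p_-p_0}{p_-+p_0}a^2,\qquad 0\le\Delta\le p_-a,$$
*where $\Delta$ has the following further properties.*

*(i) If $\rho(m+a)\le m$, then $\Delta=p_-a$.*

*(ii) If $K\ge3$ and $a\ge a_*:=(1-\rho)d/\rho$, then $\Delta\le\rho p_-(a-a_*)$.*

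*Proof.* As long as all earlier windows contain the three atoms, $I_k=[m-(1-U)\lambda_k,\ m+U\lambda_k]$.

Call $U$ *high* if $(1-U)L<m+a$. For high $U$ we have $UL>h-m$, so the right edge of these intervals stays above $h$. The left edge passes $-a$ at the first $k$ with $(1-U)\lambda_k<m+a$. From then on the windows contain $h$, and $D_k\ge d>m$. Thus, for high $U$,
$$\ell_k\ge m-(1-U)\lambda_k,\tag{4}$$
with equality up to and including that first index. If $U$ is not high, then (2) gives $\phi(\ell_{K-1})\ge m+a=\phi(-a)$, so $\ell_{K-1}\le-a$. Hence $\Pr(\ell_{K-1}>-a)=\phi(-a)/L$.

Define $\Delta=p_+h-L\Pr(\ell_{K-1}>0)$. Lemma B.1 gives $\Delta\ge0$ and
$$L\,\mathbb E(\psi-m)_+=\sigma^2-(h-d)\Delta.$$
The mirror argument gives
$$L\,\mathbb E(m-\psi)_+=\sigma^2-\frac{p_0a}{p_-+p_0}\Delta',\qquad 0\le\Delta'\le p_-a.$$
Subtracting proves the formula and the bounds on $\eta$. By (4), $L\Pr(\ell_{K-1}>0)\ge m=p_+h-p_-a$. Thus $\Delta\le p_-a$.

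(i) Let $U$ be high with $(1-U)L\ge m$. If $K\ge3$, then $(1-U)\lambda_{K-2}\ge m/\rho\ge m+a$, so (4) is an equality at $K-1$. If $K=2$, it is an equality by Lemma 4.1. In both cases $\ell_{K-1}\le0$. Therefore $L\Pr(\ell_{K-1}>0)=m$.

(ii) Suppose $(1-U)\lambda_{K-2}<m+a_*$. Then $U$ is high, and (4) gives $\ell_{K-2}>-a_*\ge-a$. Hence $D_{K-2}\ge d$ and $\ell_{K-1}>-\rho a_*+(1-\rho)d=0$. Using $\rho(d+a_*)=d$ and $p_+h=(1-p_-)d$, we get
$$L\Pr(\ell_{K-1}>0)\ge\rho(m+a_*)=p_+h-\rho p_-(a-a_*).\qquad∎$$

**Proof of Proposition 5.1.** Here $a=m=s$, $h=4s$ and $d=2s$. Case (i) applies because $\rho<1/2$. So $Lb(\mu)\le s^2/6-2s^2/3=-s^2/2$. ∎

### B.3 Proof of Proposition 5.2

**Every window meets the support of $\nu_0$.** Let $n\ge1$ be the first index with $\lambda_n<Y/2$. It exists because $L<Y/2$. Either $n=1$ or $\lambda_n\ge\lambda_{n-1}/4\ge Y/8$, so $\lambda_n\ge M$.

The hypotheses give $p\le1/4$. Hence, for the law $\nu$,
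$$\phi(m)=\mathbb E(m-y)_+\ge(1-p)\epsilon/3\ge\epsilon/4.$$
For $1\le k\le n$, inequality (2) now yields
$$\phi(\ell_k)\ge\frac{\epsilon M}{4\Lambda}\ge pY>\phi(\epsilon).$$
So $\ell_k<\epsilon$. These windows meet $J$, and therefore they meet $[-\epsilon,\epsilon]$. Any window that meets $[-\epsilon,\epsilon]$ has positive $\nu_0$-mass, because $\nu_0$ is dense.

The right edge of $I_n$ is below $\epsilon+Y/2<Y$. Thus no $I_k$ with $k\ge n$ contains $Y$. Inductively, each such window has $D_k\in[-\epsilon,\epsilon]$, and the next window contains $D_k$. Hence all windows have positive $\nu_0$-mass, and $\nu$ is regular.

**The rare outcome is a perturbation.** The trajectory for $\nu$ is a perturbed trajectory for $\nu_0$, with
$$\xi_k=\frac{D^{\nu}(I_k)-D^{\nu_0}(I_k)}{1-t_k}.$$
This vanishes unless $Y\in I_k$, which requires $k<n$. In particular, $\xi_{K-1}=0$. A window containing $Y$ also contains $\epsilon$, so $\nu(I_k)\ge1/4$. For such a window,
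$$0\le D^\nu(I_k)-D^{\nu_0}(I_k)=\frac{p\,(Y-D^{\nu_0}(I_k))}{\nu(I_k)}\le4p(Y+\epsilon)\le6pY.$$
It follows that
$$\sum_{k=0}^{K-2}\frac{|\xi_k|}{w(K-k-1)}\le\sum_{k<n}\frac{6pYK}{w(K-k)(K-k-1)}=\frac{6pY}{\lambda_n}\le\frac{6pY}M.$$
Proposition 4.2(b) gives $\Phi(\nu)\le\Phi(\nu_0)+2\epsilon\cdot6pY/M$. By symmetry, $\Phi(\nu_0)=0$. ∎

### B.4 Proof of Proposition 5.3

Both $m$ and $\psi$ lie in $I_1$, so $|b|\le\Lambda$. Inequality (3) and its mirror image give $|b|\le\sigma^2/L$. It remains to prove the third bound.

**An approximate invariant.** Let $F$ be the distribution function of $\mu$, and let $r_k=\ell_k+\lambda_k$. Put $q_0=U$ and
$$q_k=\frac1{\lambda_k}\int_{I_k}F=\mathbb E\Big[\operatorname{clip}_{[0,1]}\frac{r_k-y}{\lambda_k}\Big]\qquad(1\le k\le K-1).$$
For $k\ge1$, targets outside $I_k$ contribute equally to $q_k$ and $q_{k+1}$. Without clipping, the targets inside $I_k$ would also have equal total contributions, since
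$$\frac{r_k-D_k}{\lambda_k}=\frac{r_{k+1}-D_k}{\lambda_{k+1}}.$$
Likewise, $q_1$ would equal $U$ without clipping. With $S_k=I_k\setminus I_{k+1}$, this gives
$$|q_{k+1}-q_k|\le\frac1{\lambda_{k+1}}\int_{S_k}\operatorname{dist}(y,I_{k+1})\,d\mu\qquad(0\le k\le K-2).\tag{5}$$
The sets $S_k$ are disjoint.

On $S_0$, the distance in (5) is at most $|y-D_0|$. For $k\ge1$, put
$$\kappa_k=\frac1{\rho_k}-1=\frac K{k(K-k-1)}.$$
Each component of $S_k$ has length $\kappa_k$ times the distance from $D_k$ to the adjacent edge of $I_{k+1}$. So on $S_k$ the distance in (5) is at most $\kappa_k\min\{|y-D_k|,\lambda_{k+1}\}$. Such steps exist only when $K\ge3$.

**Early steps.** For $1\le k\le(K-1)/2$,
$$\frac{\kappa_k}{\lambda_{k+1}}=\frac{K(k+1)}{wk(K-k-1)^2}\le\frac{8K}{w(K-1)^2}\le\frac{12}\Lambda.$$
By Cauchy–Schwarz, $|D_k-m|\le\sigma/\sqrt{\mu(I_k)}$. Omitting windows of zero mass,
$$\sum_k\frac{\mu(S_k)}{\sqrt{\mu(I_k)}}\le2\sum_k\big(\sqrt{\mu(I_k)}-\sqrt{\mu(I_{k+1})}\big)\le2.$$
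Thus $\sum_k\int_{S_k}|y-D_k|\,d\mu\le\mathbb E|y-m|+2\sigma\le3\sigma$. The steps $0\le k\le(K-1)/2$ therefore contribute at most $36\sigma/\Lambda$ in total to (5).

**Late steps.** For $(K-1)/2<k\le K-2$,
$$\kappa_k\lambda_k=\frac{wK(K-k)}{k^2(K-k-1)}\le\frac{8wK}{(K-1)^2}\le12L.$$
Hence $|q_{k+1}-q_k|\le12L\mu(S_k)/\lambda_k$. If both $\theta$ and $y$ lie in $I_k$, then $\max\{L,|y-\theta|\}\le\lambda_k\le\Lambda$. So the late steps whose windows contain $\theta$ contribute at most
$$e(\theta)=12\int\frac{L\,\mathbf 1\{|y-\theta|\le\Lambda\}}{\max\{L,|y-\theta|\}}\,d\mu(y).$$
This does not depend on $U$, and $\int_{\mathbb R}e=24L(1+2\ln(K-1))$.

**Conclusion.** Suppose $\psi(U)\le\theta$. Let $n$ be the first index with $\theta\notin I_n$, or $n=K-1$ if there is none. If $\theta\notin I_n$, then $I_n$ lies to the left of $\theta$, because it contains $\psi(U)$. Otherwise $I_n$ contains $\theta$ and has length $L$. In both cases $q_n\le F(\theta+L)$.

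All windows before $n$ contain $\theta$, so $U\le F(\theta+L)+36\sigma/\Lambda+e(\theta)$. Since $U$ is uniform, the right side also bounds $\Pr(\psi\le\theta)$. Therefore
$$m-\Phi(\mu)=\int_J\big(\Pr(\psi\le\theta)-F(\theta)\big)\,d\theta\le L+\frac{36R\sigma}\Lambda+24L(1+2\ln(K-1)).$$
For $K\ge2$, this is at most $85L\ln K+36R\sigma/\Lambda$. Reflection gives the same bound for $\Phi(\mu)-m$. ∎

## C The Worst-Case Value Error (Section 6.1)

### C.1 Lower Bound

**Lemma C.1 (Accumulating a bias).** *Let $\nu$ be regular, with range $R\le H/16$, variance $\sigma^2$ and bias $b\ne0$. There are a deterministic MDP and a stochastic policy for which $T$ has a unique fixed point $V$, and*
$$\|V-Q^\pi\|_\infty\ge2^{-12}H\min\{1,\ |b|,\ H|b|/\sigma^2\}.$$
*At $V$, every target law is a point mass or a translate of $\nu$.*

*Proof.* Let
$$N=\Big\lfloor\min\Big\{H,\ \frac H{16|b|},\ \frac{H^2}{512\sigma^2}\Big\}\Big\rfloor.$$
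Since $|b|\le R$ and $\sigma\le R/2$, the minimum is at least one. So $N$ is at least half of it.

Build a tree of state-action pairs with labels $V$, giving the root the label $H/2$. Call a node *active* if its depth is less than $N$ and $|V-H/2|\le H/4$.

- An active node pays $V/H$ and leads to a new state, which has one action for each atom $y$ of $\nu$. The policy picks that action with probability $\nu(\{y\})$. Its label is $V'=V+(y-\Phi(\nu))/\gamma$, which lies in $[H/8,7H/8]$.
- Any other node starts a finite deterministic reward sequence in $[0,1]$ with discounted sum $V$. This is possible because $0\le V<H$. The sequence ends in an absorbing state with reward zero.

At an active node, the target is $V/H+\gamma V'=V+y-\Phi(\nu)$, so the backup returns $V$. All other targets are deterministic, and their backups are exact. Hence the labels, extended by the true values along the sequences, form a fixed point. Any fixed point vanishes at the absorbing state, so backward induction gives uniqueness.

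The error $V-Q^\pi$ vanishes at inactive nodes. At an active node it equals $b$ plus $\gamma$ times the expected error at the successor. So the error at the root is
$$b\sum_{n<N}\gamma^n\Pr(\text{the trajectory is active at depth }n).$$

Until the trajectory becomes inactive, its label is $H/2+(Z_n-nb)/\gamma$, where $Z_n$ is a sum of $n$ independent centered draws from $\nu$. We have $N|b|\le H/16$. Kolmogorov's inequality gives
$$\Pr\Big(\max_{n\le N}|Z_n|>\frac H{16}\Big)\le\frac{256N\sigma^2}{H^2}\le\frac12.$$
Since $\gamma\ge1/2$, each probability in the sum is at least $1/2$. Also $\sum_{n<N}\gamma^n\ge\sum_{n<N}(1-n/H)\ge N/2$. The root error thus has size at least $|b|N/4$, which proves the claim. ∎

**Proof of the lower bound in Theorem 6.1.** Start the iteration at $V$. We write $\gtrsim$ for inequality up to a universal constant.

First take the law of Proposition 5.1 with $s=\min\{L,H/16\}/5$. It has $\sigma^2=14s^2/3$ and $|b|\ge s^2/(2L)$. Lemma C.1 gives
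$$\mathcal E\gtrsim H\min\{1,L,H/L\}.\tag{6}$$
If $L\ge H/64$, then $L\ge1/32$. In that case (6) gives $\mathcal E\gtrsim H\min\{1,H/L\}$, which suffices.

If $L<H/64$, also take the law of Proposition 5.2 with
$$Y=\frac H{32},\qquad\epsilon=\frac{\min\{M,\sqrt H\}}{24},\qquad pY=\frac{\epsilon M}{4\Lambda}.$$
For $\nu_0$, put mass $1/3$ at each of $\pm\epsilon$ and spread the rest evenly over a fine symmetric grid. The range is $Y+\epsilon\le H/16$, and
$$|b|\ge\frac{pY}2\gtrsim\min\{\Lambda,\sqrt H\}\min\Big\{1,\frac H\Lambda\Big\}\ge\min\Big\{1,\Lambda,\frac{H^{3/2}}\Lambda\Big\}.$$
Moreover, $\sigma^2\le\epsilon^2+pY^2\le H(1+|b|)$, so $H|b|/\sigma^2\ge\frac12\min\{1,|b|\}$. Lemma C.1 gives
$$\mathcal E\gtrsim H\min\{1,\Lambda,H^{3/2}/\Lambda\}.\tag{7}$$
Here $H/L>1$, and
$$\min\{1,L\}+\min\{1,\Lambda,H^{3/2}/\Lambda\}\ge\min\{1,\Lambda,L+H^{3/2}/\Lambda\}.$$
So the larger of (6) and (7) gives the stated bound. In both constructions, all target laws at $V$ are regular. ∎

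### C.2 Upper Bound

**Lemma C.2.** *Let $A,B\ge0$. If $|b(\mu)|\le A+B\sigma^2$ for every law on $[0,H]$, then $\mathcal E\le H\min\{1,\,2A+4BH\}$.*

*Proof.* Since $\Phi(\mu)\in J$, all tables stay in $[0,H]$, and $\mathcal E\le H$. We may therefore assume $4BH\le1$.

The function $f(q)=q+2Bq^2$ is convex, with $1\le f'\le2$ on $[0,H]$. Hence
$$f(\Phi(\mu))\le f(m)+2A+2B\sigma^2=\mathbb Ef(y)+2A.$$
For $y=r+\gamma q$ with $q\in[0,H]$, we have $y^2=\gamma^2q^2+r(y+\gamma q)\le\gamma q^2+2H$. Thus $f(y)\le r+\gamma f(q)+4BH$, and
$$f(TQ(x))\le\mathbb E\big[r+\gamma f(Q(x'))\big]+2A+4BH.$$

Let $G_n=\max_x\big(f(Q_n(x))-Q^\pi(x)\big)$. Convexity and the Bellman equation give
$$G_{n+1}\le(1-\tau/H)\,G_n+\tau(2A+4BH).$$
So $\limsup_n G_n\le H(2A+4BH)$. Since $Q_n\le f(Q_n)$, this bounds $Q_n-Q^\pi$ from above. For the other direction, repeat the argument with rewards $1-r$ and tables $H-Q_n$. The targets become $H-y$, and the biases change sign. ∎

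**Proof of the upper bound in Theorem 6.1.** We have $R\le H$ and $2\sigma\le\sqrt H+\sigma^2/\sqrt H$. So Proposition 5.3 supplies three valid pairs $(A,B)$:
$$(\Lambda,\,0),\qquad\Big(0,\ \frac1L\Big),\qquad\Big(85L\ln K+\frac{18H^{3/2}}\Lambda,\ \ \frac{18\sqrt H}\Lambda\Big).$$
Applying Lemma C.2 to each proves the bound with $C_0=170$. ∎

## D The Two-State Example (Section 6.2)

**Proof of Theorem 6.3.** Rescale targets and noise together so that $L=1$. With $\rho\in[1/4,1/2)$ as in Lemma B.2, set
$$p=\tfrac1{100},\qquad a_*=\tfrac1{20},\qquad h=\tfrac9{10},\qquad d=\frac{\rho a_*}{1-\rho}\le a_*.$$
Let $\mu_a$ put mass $p$ at $-a$, and the remaining mass on $\{0,h\}$ with conditional mean $d$. Its mean is $(1-p)d-pa$.

Each state draws its reward from $\mu_{a_*}$. The process stays in place if the reward is $-a_*$, and switches state otherwise. The true values are equal by symmetry. Adding $a_*$ to every reward puts the rewards in $[0,1]$ and does not affect the differences below.

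Write $e=\gamma(Q(1)-Q(2))$. By symmetry, we may assume that $e$ lies in $[1/500,1/40]=[4pa_*,a_*/2]$. Both laws $\mu_{a_*\pm e}$ have range below one, and
$$TQ(1)=\gamma Q(2)+\Phi(\mu_{a_*-e}),\qquad TQ(2)=\gamma Q(1)+\Phi(\mu_{a_*+e}).$$
So the backup sends $e$ to $-\gamma G(e)$, where
$$G(e)=(1-2p)e+b(\mu_{a_*+e})-b(\mu_{a_*-e}).$$

**The difference stays bounded.** The general bounds of Lemma B.2 give
$$G(e)\le(1-2p)e+p(a_*+e)^2+p(a_*-e)\le\frac{a_*}2-\frac{pa_*}2+\frac{9pa_*^2}4\le\frac{a_*}2.$$

**The difference does not vanish.** Case (ii) gives $b(\mu_{a_*+e})\ge-pe/2$. For $a=a_*-e$,
$$m-\rho(m+a)=(1-p)\rho e-p(a_*-e)\ge(1-p)pa_*-(1-4p)pa_*\ge0.$$
So case (i) applies, and
$$-b(\mu_{a_*-e})\ge p(a_*-e)(h-d-a_*)\ge0.8\,p(a_*-e).$$
Combining these bounds,
$$G(e)\ge(1-3.3p)e+0.8pa_*\ge1.167\cdot4pa_*.$$
Since $0.9\cdot1.167>1$, we conclude that $\gamma G(e)\in[4pa_*,a_*/2]$. This proves the first statement.

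For the second process, exchange staying and switching. The backup then sends $e$ to $+\gamma G(e)$. It maps the interval into itself, and so does the averaged map $e\mapsto(1-\tau)e+\tau\gamma G(e)$. ∎
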